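# On the Universality of the 50% Erasure Channel among Anti-degradable Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the qubit erasure channel with erasure probability $1/2$ is universal among anti-degradable channels: sufficiently many uses of it, with only an encoder and a decoder, reproduce any finite-dimensional anti-degradable channel to any desired accuracy in diamond norm. More generally, a finite-dimensional anti-degradable channel is universal exactly when it asymptotically attains the "pretty strong" converse bound in every dimension. If it is also degradable, it is universal unless all its outputs commute. As a consequence, the quantum and private capacities with symmetric side channels equal the corresponding capacities assisted by 50% erasure channels. We make no claim about the efficiency of the simulation.

## I. Introduction

An anti-degradable channel is one whose environment can reconstruct the receiver's output. Its quantum and private capacities vanish. Building on the pretty strong converse of Morgan and Winter [1], Khanian and Hirche [2] showed that at error $\epsilon<1/\sqrt2$ such a channel generates entanglement of dimension at most $1/(1-2\epsilon^2)$, however often it is used. Exponential strong converses have since been proved for these channels [3] and for all finite-dimensional channels [4, 5].

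These results determine the achievable rates. Since the bound of [2] does not depend on the block length, it also raises a different question: what can an anti-degradable channel do when it may be used without limit? Castro-Landolt, Ahmed and Smith [6] recently determined the limiting entanglement fidelity of anti-degradable erasure channels. At erasure probability $1/2$ it is the optimal cloning fidelity. The broader problem is to determine all the channels that can be simulated.

This problem matters because anti-degradable channels are useful as helpers. Assistance by symmetric side channels of unbounded dimension makes the quantum and private capacities additive [7, 8]. Brandão and Oppenheim [9] showed that this infinite family simulates every anti-degradable channel, and proposed it as the quantum form of public communication. The 50% erasure channel, used in the superactivation example of Smith and Yard [10], is a very special restriction of that family. Erasure assistance and symmetric assistance are treated in [9] as two separate resources.

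There is a good reason to expect them to differ. Consider the anti-degradable channel that takes two systems and delivers exactly one of them, chosen at random, with a label. Suppose that we encode both systems into independently erased shares, and that the recoverability of each system is determined by the set of surviving shares. The two recovery events are then increasing, and hence positively correlated by Harris's inequality [11]. If each has probability $1/2$, both fail with probability at least $1/4$. The corresponding classical task, one-way random oblivious transfer over an erasure channel, is information-theoretically impossible [12, 13].

We show that quantum codes overcome this obstruction. All channels below are finite dimensional, and simulation means approximation with arbitrarily small error from sufficiently many uses.

1. The 50% qubit erasure channel simulates every anti-degradable channel. An anti-degradable channel has this universality property if and only if the bound of [2] is asymptotically tight for it in every dimension (Theorem 8).
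2. A channel that is both degradable and anti-degradable is universal if and only if two of its output states fail to commute (Theorem 9).
3. Assistance by 50% erasure channels achieves the full quantum and private capacities with symmetric side channels (Theorem 10).

The central step is Theorem 5. It constructs two families of projectors that decide which of two systems the receiver obtains. They commute on disjoint sets of shares, but need not commute on intersecting sets. The construction extends Lovász's use of orthogonal representations [14], and its positivity comes from the Szegő kernel of the ball of $2\times2$ matrices [15].

Sections II and III fix notation, define simulation and collect the known results that we use. Section IV constructs the projectors, and Section V turns commuting algebras into codes. Sections VI and VII prove the results on universality and on capacities. Section VIII lists open questions.

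## II. Notation and Preliminaries

Hilbert spaces are finite dimensional, except in one step of the proof of Lemma 6. We write $[n]=\{1,\dots,n\}$, denote the operator norm by $\|\cdot\|$, and measure the distance between channels by
$$\Delta(\mathcal N,\mathcal N')=\tfrac12\|\mathcal N-\mathcal N'\|_\diamond .$$

Let $\mathcal N:A'\to B$ have Stinespring isometry $U:A'\hookrightarrow BE$ and complementary channel $\mathcal N_c:A'\to E$. It is *anti-degradable* if $\mathcal N=\mathcal T\circ\mathcal N_c$ for some channel $\mathcal T$, and *degradable* if $\mathcal N_c$ is anti-degradable. Equivalently, $\mathcal N$ is anti-degradable if some channel $A'\to BB$ has both marginals equal to $\mathcal N$. Hence anti-degradability is preserved by tensor products, by pre- and post-processing, and by limits.

The erasure channel with input dimension $D$ and transmission probability $\eta$ is
$$\mathcal E_{\eta,D}(\rho)=\eta\rho+(1-\eta)\operatorname{Tr}(\rho)\,|\bot\rangle\langle\bot| .$$

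A *kernel* on a finite set is a function $f(e,e')$ of two of its elements. We write $f\succeq0$ if this matrix is positive semidefinite. Sums, pointwise products and limits of positive kernels are positive. We will need the following consequence of Schur orthogonality, in which $dU$ is the Haar probability measure.

**Lemma 1.** Let $\{Y_e\}$ be finitely many $n\times2$ matrices with $\|Y_e\|<1$, and put $Z=Y_e^\dagger Y_{e'}$. Let $\varphi$ be holomorphic in a neighbourhood of the closed unit ball of complex $2\times2$ matrices, with $\varphi(X^\dagger)=\overline{\varphi(X)}$ on that ball. If $C\ge\int_{U(2)}|\varphi(U)|\,dU$, then, as a kernel in $(e,e')$,
$$C\det(1-Z)^{-2}-\varphi(Z)\succeq0 .$$

*Proof.* For a partition $\lambda$ of $j\geq 0$ with at most two rows, let $\pi_\lambda(Z)$ be the restriction of $Z^{\otimes j}$ to an irreducible subspace of $(\mathbb C^2)^{\otimes j}$ of type $\lambda$. Let $d_\lambda$ be its dimension. The Cauchy identity for Schur polynomials reads
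$$\det(1-Z)^{-2}=\sum_\lambda d_\lambda\operatorname{Tr}\pi_\lambda(Z).$$

The expansion of $\varphi$ into homogeneous polynomials converges uniformly on the closed ball. Each term is a linear combination of matrix entries of the $\pi_\lambda$. Schur orthogonality therefore gives
$$\varphi(Z)=\sum_\lambda d_\lambda\operatorname{Tr}\big(M_\lambda\pi_\lambda(Z)\big),\qquad M_\lambda=\int\varphi(U)\,\pi_\lambda(U)^\dagger\,dU .$$
Each $M_\lambda$ is Hermitian and has norm at most $C$.

Finally, $\pi_\lambda(Y_e^\dagger Y_{e'})=L_e^\dagger L_{e'}$, where $L_e$ is the restriction of $Y_e^{\otimes j}$ to the chosen subspace. Thus $\operatorname{Tr}\big((C-M_\lambda)\pi_\lambda(Z)\big)$ is the Hilbert–Schmidt Gram matrix of the operators $L_e(C-M_\lambda)^{1/2}$. Summing over $\lambda$ with weights $d_\lambda$ proves the claim. ∎

## III. Simulation and Capacity Definitions

**Channel simulation.** A channel $\mathcal M$ *simulates* $\mathcal N$ if, for every $\gamma>0$, there are an integer $n$, an encoding channel $\mathcal C$ and a decoding channel $\mathcal D$ with
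$$\Delta(\mathcal D\circ\mathcal M^{\otimes n}\circ\mathcal C,\ \mathcal N)\le\gamma .$$
No shared randomness, entanglement or additional communication is allowed. Simulation is transitive, and a channel that simulates two channels also simulates their tensor product.

An anti-degradable channel can simulate only anti-degradable channels. We call it *universal* if it simulates all of them.

**Entanglement generation.** In a code of dimension $d$ for $\mathcal M^{\otimes n}$, Alice prepares a state on $RA'^n$ with $|R|=d$ and sends $A'^n$. Bob decodes into a system $A$ of dimension $d$. The *overlap* of the code is $\langle\Phi|\omega^{RA}|\Phi\rangle$, where $\omega$ is the final state and $\Phi$ is maximally entangled.

As in [2], $N(n,\epsilon)$ denotes the largest dimension of a code with overlap at least $1-\epsilon^2$. We write $F_d(\mathcal M)$ for the supremum of the overlap over all $n$ and all codes of dimension $d$.

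**Lemma 2** ([2], Theorem 3). If $\mathcal M$ is anti-degradable and $\epsilon<1/\sqrt2$, then $N(n,\epsilon)\le1/(1-2\epsilon^2)$ for all $n$. Equivalently, $F_d(\mathcal M)\le\frac{d+1}{2d}$ for all $d$.

**Lemma 3** ([16], Theorem 6). Let $\sigma^{RB}$ be the output of $\mathcal M$ on a purified input that maximizes the coherent information $I=S(B)_\sigma-S(RB)_\sigma$. Put
$$V=\operatorname{Tr}\big[\sigma^{RB}(\log\sigma^{RB}-\log\sigma^B-I)^2\big].$$
For fixed $\epsilon\in(1/\sqrt2,1)$,
$$\log N(n,\epsilon)\ge nI+z_\epsilon\sqrt{nV}-O(\log n),$$
where $z_\epsilon>0$ is the $\epsilon^2$-quantile of the standard normal distribution.

**Assisted capacities.** Let $\mathcal X$ stand for either the quantum capacity $\mathcal Q$ or the private capacity $\mathcal P$. Neither increases under pre- or post-processing, and $\mathcal X(\mathcal N^{\otimes n})=n\mathcal X(\mathcal N)$.

The symmetric channel $\mathcal S_d$ takes a state on the symmetric subspace of $\mathbb C^d\otimes\mathbb C^d$ and discards the second factor. The capacities with symmetric side channels satisfy [7, 8]
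$$\mathcal X_{ss}(\mathcal N)=\sup_d\mathcal X(\mathcal N\otimes\mathcal S_d).$$

**Lemma 4** ([17]). There is an absolute constant $C_0$ such that any channels $\mathcal N,\mathcal N':A'\to B$ with $\Delta(\mathcal N,\mathcal N')\le\gamma\le1/4$ satisfy
$$|\mathcal X(\mathcal N)-\mathcal X(\mathcal N')|\le C_0\big(\gamma\log|B|+h_2(\gamma)\big),$$
where $h_2$ is the binary entropy.

## IV. Anti-correlated Projectors

This section constructs the projectors that will route two quantum systems. The projector $P_S$ will mean that the shares in $S$ hold the first system, and $Q_S$ that they hold the second.

**Theorem 5.** Let $1\le k<n/2$, and suppose that $\delta:=\frac{n-2k}{n-k}\le\frac1{100}$. There are a finite-dimensional Hilbert space $K$, a unit vector $\Psi\in K$, and projectors $P_S,Q_S$ indexed by the $k$-element subsets of $[n]$, such that for all disjoint $S,T$:

1. $P_SP_T=Q_SQ_T=0$;
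2. $P_SQ_T=Q_TP_S=|\xi_{S,T}\rangle\langle\xi_{S,T}|$ for a unit vector $\xi_{S,T}$;
3. $2\,|\langle\xi_{S,T}|\Psi\rangle|^2\ge1-\delta-1000\sqrt\delta$.

*Proof.* We specify the Gram matrix of the vectors $\xi_{S,T}$, prove that it is positive, and then define the projectors from these vectors.

*Step 1: coordinates.* Put
$$c=1-\delta=\frac k{n-k},\qquad r=1+\delta,\qquad\beta=500\sqrt\delta .$$
For a $k$-element set $S$, let $x_S\in\mathbb R^n$ be the unit vector in the direction of $1_S-\frac kn1_{[n]}$. Disjoint sets satisfy $\langle x_S,x_T\rangle=-c$.

Our kernels are indexed by ordered pairs $e=(S,T)$ of disjoint $k$-element sets. Let $X_e$ be the $n\times2$ matrix with columns $x_S$ and $-x_T$. For $e'=(S',T')$ write
$$G=X_e^\dagger X_{e'}=\begin{pmatrix}t&u\\ v&s\end{pmatrix}.$$
The kernels $t$ and $s$ are positive, and
$$S\cap S'=\emptyset\Rightarrow t=-c,\qquad T\cap T'=\emptyset\Rightarrow s=-c,\qquad S\cap T'=\emptyset\Rightarrow u=c. \tag{1}$$

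Define
$$\Gamma=\begin{pmatrix}r&c\\ c&r\end{pmatrix}=X_e^\dagger X_e+\delta 1,\qquad Y_e=X_e\Gamma^{-1/2},\qquad Z=Y_e^\dagger Y_{e'} .$$
Then $\|Y_e\|<1$, $\det\Gamma=4\delta$, and $G=\Gamma^{1/2}Z\Gamma^{1/2}$.

The last formula defines $t,u,v,s$ as linear functions of an arbitrary complex $2\times 2$ matrix $Z$. If $y_1,y_2$ are the columns of $\Gamma^{1/2}$, then $G_{ij}=y_i^\dagger Zy_j$, with $\|y_i\|^2=r$ and $\|y_1-y_2\|^2=4\delta$. Consequently, whenever $\|Z\|\le1$,
$$|t|,|u|,|v|,|s|\le r,\qquad |s-u|,|s-v|\le2\sqrt{r\delta}\le0.201,\qquad|s-t|\le0.402. \tag{2}$$

*Step 2: the kernel.* Define
$$\ell(t)=\frac{t+c}{1+c},\qquad w(t)=\frac{\delta^2}{(r-t)^2},$$
$$a(t)=\ell(t)\big(1+\beta w(t)\big),\qquad b(s)=1+\beta\,\ell(s)w(s).$$
These four functions have nonnegative Taylor coefficients at zero, and their series converge on $[-1,1]$. Moreover, $a(1)=b(1)=1+\beta$.

Next, put
$$\Omega=\frac{\delta^4}{\big((r-t)(r-s)-(c-u)(c-v)\big)^2}=\frac{\delta^2}{16}\det(1-Z)^{-2}, \tag{3}$$
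$$\chi=\Big(\frac{3\delta}{s+r+\delta}\Big)^4\Big(\frac{r-t}{2+s-t}\Big)^2\frac{(c-u)(c-v)}{(2c+s-u)(2c+s-v)} .$$
The second equality in (3) follows from $\det(\Gamma-G)=4\delta\det(1-Z)$. By (2), no denominator of $\chi$ vanishes for $\|Z\|\le1$. If $s=-c$, then $\chi=1$. If $u=c$, then $\chi=0$ and $\Omega=w(t)w(s)$.

Our kernel is
$$f=a(t)(1-\chi)+\beta\,\ell(t)\ell(s)w(s)+\beta^2\ell(t)\ell(s)\,\Omega .$$
Since $\ell(-c)=0$, it satisfies
$$f=0\quad\text{if }t=-c\text{ or }s=-c,\qquad\qquad f=a(t)b(s)\quad\text{if }u=c. \tag{4}$$

*Step 3: the correction $a(t)\chi$ is small.* Let $\varphi(Z)=a(t)\chi$. The factor $(r-t)^2$ in $\chi$ cancels the pole of $a$, so $\varphi$ is holomorphic near the closed unit ball. It has real coefficients and is symmetric in $u,v$, so $\varphi(Z^\dagger)=\overline{\varphi(Z)}$.

By (2) and $\delta\le1/100$,
$$\frac{|(r-t)^2+\beta\delta^2|}{|2+s-t|^2}\le1.7,\qquad\frac{|c-u|\,|c-v|}{|2c+s-u|\,|2c+s-v|}\le1.3 .$$
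Writing $z=s+r+\delta$, we obtain
$$|\varphi|\le2\,|t+c|\,\frac{81\delta^4}{|z|^4}. \tag{5}$$

Now let $Z=U$ be unitary, and put $p=|s+r|$. Then
$$\|(U+1)y_2\|^2=\|(U^\dagger+1)y_2\|^2=2\operatorname{Re}(s+r)\le2p .$$
Substitute $y_1=y_2+(y_1-y_2)$ in $t+r=y_1^\dagger(U+1)y_1$. The Cauchy–Schwarz inequality gives
$$|t+r|\le p+4\sqrt{2p\delta}+8\delta\le2p+16\delta .$$
Since $\operatorname{Re}(s+r)\ge0$, we have $|z|\ge\max\{p,\delta\}$. Hence $|t+c|\le2p+18\delta\le20|z|$, and (5) becomes
$$|\varphi(U)|\le3240\,\delta^4|z|^{-3}.$$

A diagonal entry of a Haar random $2\times2$ unitary is uniform on the unit disc. Thus $s$ is uniform on the disc of radius $r$. The variable $z$ therefore has density at most $1/\pi$ and satisfies $\operatorname{Re}z\ge\delta$. Integrating in polar coordinates over the right half-plane,
$$\int_{U(2)}|\varphi(U)|\,dU\le3240\,\delta^4\int_\delta^\infty\frac{dx}{x^2}=3240\,\delta^3 . \tag{6}$$

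*Step 4: positivity.* Let $\ell_0=\ell(0)=k/n$. Since $\ell_0^2\ge0.24$, we have $\beta^2\ell_0^2\delta^2/16\ge3750\,\delta^3$. Lemma 1, together with (3) and (6), gives
$$\beta^2\ell_0^2\,\Omega-a(t)\chi\succeq0 .$$
Taking $\varphi=0$ in that lemma also gives $\Omega\succeq0$. Every term on the right of
$$f-\ell_0=\big(a(t)-\ell_0\big)+\beta\,\ell(t)\ell(s)w(s)+\beta^2\big(\ell(t)\ell(s)-\ell_0^2\big)\Omega+\big(\beta^2\ell_0^2\,\Omega-a(t)\chi\big)$$
is therefore a positive kernel.

Choose vectors $\zeta_e$ with Gram matrix $f-\ell_0$, and a unit vector $\Psi$ orthogonal to all of them. Let $K$ be the span of these vectors, and set
$$\xi_e=\frac{\sqrt{\ell_0}\,\Psi+\zeta_e}{1+\beta},\qquad\text{so that}\qquad\langle\xi_e|\xi_{e'}\rangle=\frac{f(e,e')}{(1+\beta)^2}.$$
For $e=e'$ we have $u=c$ and $t=s=1$. By (4), each $\xi_e$ is a unit vector.

*Step 5: the projectors.* Let $P_S$ project onto the span of $\{\xi_{S,T'}:T'\cap S=\emptyset\}$. Let $Q_T$ project onto the span of $\{\xi_{S',T}:S'\cap T=\emptyset\}$. Property 1 follows from (1) and (4).

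Fix disjoint $S,T$, and take any $T'$ disjoint from $S$ and any $S'$ disjoint from $T$. In each of the three inner products of $\xi$-vectors below we have $u=c$. Therefore (4) gives
$$\langle\xi_{S,T'}|\xi_{S',T}\rangle=\frac{b(\langle x_{T'},x_T\rangle)}{1+\beta}\cdot\frac{a(\langle x_S,x_{S'}\rangle)}{1+\beta}=\langle\xi_{S,T'}|\xi_{S,T}\rangle\,\langle\xi_{S,T}|\xi_{S',T}\rangle .$$
The vectors $\xi_{S,T'}$ and $\xi_{S',T}$ span the ranges of $P_S$ and $Q_T$, and $\xi_{S,T}$ lies in both ranges. Hence $P_SQ_T=|\xi_{S,T}\rangle\langle\xi_{S,T}|$. Taking the adjoint completes property 2.

Finally, $2\ell_0\ge c$, so
$$2|\langle\xi_{S,T}|\Psi\rangle|^2=\frac{2\ell_0}{(1+\beta)^2}\ge(1-\delta)(1-2\beta)\ge1-\delta-1000\sqrt\delta .$$
This is property 3. ∎

## V. From Commuting Algebras to Shares

The space $K$ of Theorem 5 does not come with a decomposition into $n$ shares. The next lemma supplies an approximate one. It is a form of quantum secret sharing [18] for operator algebras [19]. When the sets are the rows and columns of a $2\times2$ array, it corresponds to non-local quantum computation [20, 21]. We give a full proof of the version that we need.

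**Lemma 6.** Let $H$ be finite dimensional, and let $\mathcal F$ be a nonempty family of nonempty subsets of $[n]$. For $S\in\mathcal F$, let $\mathfrak A_S$ be a unital $*$-algebra of operators on $H$. Assume that $\mathfrak A_S$ and $\mathfrak A_T$ commute whenever $S\cap T=\emptyset$. Let
$$W_S=\sum_jK_{S,j}\otimes|j\rangle:\ H\to H\otimes O_S,\qquad K_{S,j}\in\mathfrak A_S,$$
be isometries, and put $\Lambda_S(\rho)=\operatorname{Tr}_H(W_S\rho W_S^\dagger)$.

For every $\gamma>0$ there are a finite $D$, a channel $\mathcal C:H\to(\mathbb C^D)^{\otimes n}$ and channels $\mathcal D_S$ such that
$$\Delta\big(\mathcal D_S\circ\operatorname{Tr}_{[n]\setminus S}\circ\,\mathcal C,\ \Lambda_S\big)\le\gamma\qquad\text{for all }S\in\mathcal F .$$

*Proof.* We first build an isometric encoding on which every unitary in $\mathfrak A_S$ can be approximately implemented using only the shares in $S$. Fix $\kappa\in(0,1)$, and put $M=|\mathcal F|$.

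*Step 1: the encoding.* For $I\subseteq\mathcal F$, let $\mathsf G_I$ be the closed subgroup of $U(H)$ generated by the unitaries of the algebras $\mathfrak A_S$ with $S\in I$. In particular, $\mathsf G_\emptyset=\{1\}$. Choose independent Haar random elements $g_I\in\mathsf G_I$.

For each triple $(I,S,i)$ with $i\in S\in I\subseteq\mathcal F$, define a $U(H)$-valued register
$$m_{I,S,i}=\nu_{I,S,i}\;g_I\,g_{I\setminus\{S\}}^{-1}. \tag{7}$$
We call $|I|$ its *level*. The noises $\nu_{I,S,i}$ are independent of each other and of $g$. Each is distributed according to Haar measure on $U(H)$, conditioned on $\|\nu-1\|<\theta_{|I|}$. Let $L$ be the number of registers, and let $\mathsf B\subset U(H)^L$ be the product of these balls.

Choose the radii $0<\theta_1\le\dots\le\theta_M$ from the top down, starting with $\theta_M=\kappa/(2M)$. By continuity of measure, we can take $\theta_{j-1}$ so small that a noise of level $j$ satisfies
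$$\Pr\big[\|\nu-1\|\ge\theta_j-2M\theta_{j-1}\big]\le\kappa/L . \tag{8}$$

The tuple $m=m(g,\nu)$ has a density $\mu$ with respect to Haar measure on $U(H)^L$. Fix a maximal chain from $\mathcal F$ down to $\emptyset$, and choose one register for each of its steps. Let $\Theta(m)$ be the product of these registers, with the highest level on the left. Without noise this product telescopes, so
$$\|\Theta(m(g,\nu))-g_{\mathcal F}\|\le\kappa/2\qquad\text{for }\nu\in\mathsf B. \tag{9}$$

Define an isometry $J:H\to L^2(U(H)^L)\otimes H$ by
$$(J\psi)(m)=\sqrt{\mu(m)}\;\Theta(m)\psi .$$
Share $i$ consists of the registers whose last index is $i$. The encoder applies $J$ and discards the factor $H$.

*Step 2: a local transformation.* Fix $S\in\mathcal F$ and a unitary $h\in\mathfrak A_S$. For $I\ni S$, list the members of $I\setminus\{S\}$ that intersect $S$ as $T_1,\dots,T_q$. Choose $i_j\in S\cap T_j$, and set
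$$I_0=I\setminus\{S\},\qquad I_j=I_{j-1}\setminus\{T_j\},\qquad R_I=m_{I_0,T_1,i_1}\cdots m_{I_{q-1},T_q,i_q}.$$
An empty product is $1$. With the convention $\theta_0=0$, the unitary $R_I$ is within $M\theta_{|I|-1}$ of $g_{I_0}g_{I_q}^{-1}$. Every member of $I_q$ is disjoint from $S$, so $g_{I_q}$ commutes with $h$. It follows that
$$\|R_IhR_I^{-1}-g_{I_0}hg_{I_0}^{-1}\|\le2M\theta_{|I|-1}. \tag{10}$$

Let $\tau_h$ make the replacements
$$m_{I,S,i}\longmapsto m_{I,S,i}\,R_IhR_I^{-1}\qquad(I\ni S,\ i\in S),$$
leaving all other registers unchanged. The registers that determine $R_I$ are unchanged, so $\tau_h$ is a bijection preserving Haar measure. Every register that it reads or changes lies in a share belonging to $S$. Thus $U_h\phi=\phi\circ\tau_h$ defines a unitary acting only on those shares.

*Step 3: $U_h$ implements $h$.* Set $g'_I=g_Ih$ if $S\in I$, and $g'_I=g_I$ otherwise. Then $g'$ has the same distribution as $g$. For $T\in I$ with $T\ne S$,
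$$g'_I\,(g'_{I\setminus\{T\}})^{-1}=g_I\,g_{I\setminus\{T\}}^{-1}.$$
Substituting in (7) gives $\tau_hm(g,\nu)=m(g',\nu')$, where the only altered noises are
$$\nu'_{I,S,i}=\nu_{I,S,i}\,e_I,\qquad e_I=g_I\,g_{I_0}^{-1}R_IhR_I^{-1}g_{I_0}\,h^{-1}g_I^{-1}.$$
By (10), $\|e_I-1\|\le2M\theta_{|I|-1}$. By (8) and the union bound, $\Pr[\nu'\notin\mathsf B]\le\kappa$.

For fixed $g$, the element $e_I$ depends only on noises of level below $|I|$. The map $\nu\mapsto\nu'$ is therefore triangular in the levels, and is a bijection preserving Haar measure. So, given $g$, the tuple $\nu'$ is uniform on a set of the same measure as $\mathsf B$. Its total variation distance from the uniform distribution on $\mathsf B$ equals $\Pr[\nu'\notin\mathsf B\mid g]$.

Consequently, the distributions of $\tau_hm$ and $m$ are within total variation distance $\kappa$. Since $\tau_h$ preserves Haar measure,
$$\big\|\sqrt{\mu\circ\tau_h}-\sqrt\mu\big\|_2^2\le\|\mu\circ\tau_h-\mu\|_1\le2\kappa .$$
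When $\nu'\in\mathsf B$, (9) also gives $\|\Theta(\tau_hm)-\Theta(m)h\|\le\kappa$. This norm is always at most $2$. Hence
$$\|U_hJ-Jh\|\le\sqrt{2\kappa}+\sqrt{\kappa^2+4\kappa}\le4\sqrt\kappa . \tag{11}$$
By unitarity, the same bound holds for $\|U_h^\dagger J-Jh^\dagger\|$.

*Step 4: decoding.* The unitaries of $\mathfrak A_S$ span it. We can therefore write $W_S=\sum_lh_l\otimes|o_l\rangle$ with finitely many unitaries $h_l\in\mathfrak A_S$ and vectors $o_l\in O_S$. The number $C=\sum_l\|o_l\|$ does not depend on $\kappa$.

The operator $\widetilde W=\sum_lU_{h_l}\otimes|o_l\rangle$ acts on the shares in $S$ and has norm at most $C$. By (11),
$$\|\widetilde WJ-(J\otimes1)W_S\|\le4C\sqrt\kappa,\qquad\|\widetilde W^\dagger(J\otimes1)-JW_S^\dagger\|\le4C\sqrt\kappa .$$
Thus $\|(\widetilde W^\dagger\widetilde W-1)J\|\le4C(C+1)\sqrt\kappa$.

Take the polar decomposition $\widetilde W=W'|\widetilde W|$. Since $|x-1|\le|x^2-1|$ for $x\ge0$, we have $\|(\widetilde W-W')J\|\le\|(\widetilde W^\dagger\widetilde W-1)J\|$. Therefore
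$$\|W'J-(J\otimes1)W_S\|\le4C(C+2)\sqrt\kappa .$$
The decoder applies the partial isometry $W'$ and keeps only $O_S$. On the kernel of $W'$ it outputs a fixed state. As $\kappa\to0$, the resulting channel converges to $\Lambda_S$ in diamond norm, for each of the finitely many sets $S$.

It remains to make the shares finite dimensional. After fixing $\kappa$, project each share onto a subspace of dimension $D$, and replace it by a fixed state in that subspace if the projection fails. Choose these subspaces to increase to the whole space as $D\to\infty$. Since $J$ has finite rank, the additional error tends to zero. ∎

## VI. Universal Anti-degradable Channels

Combining the two constructions gives a code in which slightly fewer than half of the shares suffice. Its error bound does not depend on the simulated channel.

**Theorem 7.** Let $\mathcal A:A'\to B$ be anti-degradable. Let $1\le k<n/2$, with $\delta=\frac{n-2k}{n-k}\le\frac1{100}$. There are a finite $D$, an encoder $\mathcal C:A'\to(\mathbb C^D)^{\otimes n}$ and decoders $\mathcal D_S$ such that
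$$\Delta\big(\mathcal D_S\circ\operatorname{Tr}_{[n]\setminus S}\circ\,\mathcal C,\ \mathcal A\big)\le1001\sqrt\delta$$
for every $S\subseteq[n]$ with $|S|\ge k$.

*Proof.* Bob can discard extra shares, so we may assume $|S|=k$. Let $U:A'\hookrightarrow BE$ be a Stinespring isometry of $\mathcal A$, and let $\mathcal T:E\to B$ be an anti-degrading channel. Take $K,\Psi,P_S,Q_S$ from Theorem 5.

On $H=K\otimes B\otimes E$, let $\mathfrak A_S$ be the unital $*$-algebra generated by all operators
$$P_S\otimes X^B\otimes1^E\qquad\text{and}\qquad Q_S\otimes1^B\otimes Y^E .$$
By properties 1 and 2 of Theorem 5, these algebras commute for disjoint sets.

Let $O_S=B\oplus E\oplus\mathbb C|\bot\rangle$. With $b$ and $e$ running over orthonormal bases of $B$ and $E$, define
$$\begin{aligned}W_S={}&\sum_b\big(P_S\otimes|0\rangle\langle b|\otimes1\big)\otimes|b\rangle+\sum_e\big(Q_S(1-P_S)\otimes1\otimes|0\rangle\langle e|\big)\otimes|e\rangle\\&+\big((1-Q_S)(1-P_S)\otimes1\otimes1\big)\otimes|\bot\rangle .\end{aligned}$$
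This is an isometry with coefficients in $\mathfrak A_S$. It first tests $P_S$, and tests $Q_S$ if the first test fails.

On input $\rho$, Alice prepares $|\Psi\rangle\langle\Psi|\otimes U\rho U^\dagger$. Suppose for the moment that Bob receives the exact output of $\Lambda_S$. He measures which summand of $O_S$ it occupies. He keeps $B$ in the first case, applies $\mathcal T$ to $E$ in the second, and outputs a fixed state in the third.

The first two cases each implement $\mathcal A$ exactly. Their probabilities,
$$p_B=\|P_S\Psi\|^2,\qquad p_E=\|Q_S(1-P_S)\Psi\|^2,$$
do not depend on the input. Choose a $k$-element set $T$ disjoint from $S$. The vector $\xi_{S,T}$ is fixed by $P_S$. The vector $\xi_{T,S}$ is fixed by $Q_S$, and it is annihilated by $P_S$ because $P_SP_T=0$. Hence
$$p_B+p_E\ge|\langle\xi_{S,T}|\Psi\rangle|^2+|\langle\xi_{T,S}|\Psi\rangle|^2\ge1-\delta-1000\sqrt\delta .$$

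Now apply Lemma 6 with $\gamma=\delta$. It gives a single encoding from which every $\Lambda_S$ can be recovered with error at most $\delta$. The total error is at most $2\delta+1000\sqrt\delta\le1001\sqrt\delta$. ∎

We will use the following consequence for independent erasures.

> $(\ast)$ For every $\gamma>0$ there are $\eta<1/2$ and $n$ with the following property. For each anti-degradable $\mathcal A$ there are $D$, $\mathcal C$ and $\mathcal D$ such that $\Delta(\mathcal D\circ\mathcal E_{\eta,D}^{\otimes n}\circ\mathcal C,\mathcal A)\le\gamma$.

To obtain it, fix the ratio $k/n<1/2$ so that $\delta\le1/100$ and $1001\sqrt\delta\le\gamma/2$. Choose $\eta\in(k/n,1/2)$. Then increase $k$ and $n$ at this ratio until the probability that fewer than $k$ shares survive is at most $\gamma/2$.

**Theorem 8.** For a finite-dimensional anti-degradable channel $\mathcal M$, the following are equivalent:

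- (a) $\mathcal M$ is universal;
- (b) $F_d(\mathcal M)=\frac{d+1}{2d}$ for every $d\ge2$;
- (c) $\sup_nN(n,\epsilon)=\infty$ for every $\epsilon\in(1/\sqrt2,1)$.

The qubit erasure channel $\mathcal E_{1/2,2}$ satisfies these conditions.

*Proof.* (a) ⇒ (b). Each output of the optimal symmetric $1\to2$ cloner [22] is the channel
$$\rho\longmapsto\lambda\rho+(1-\lambda)\frac{1}{d},\qquad\lambda=\frac{d+2}{2(d+1)} .$$
It is anti-degradable, and its entanglement fidelity is $\lambda+(1-\lambda)/d^2=\frac{d+1}{2d}$. Simulating it gives $F_d(\mathcal M)\ge\frac{d+1}{2d}$. Lemma 2 gives the reverse inequality.

(b) ⇒ (c). For every $d$ we have $F_d(\mathcal M)>1/2>1-\epsilon^2$.

(c) ⇒ (a). By $(\ast)$, it suffices to simulate $\mathcal E_{\eta,D}$ for every $\eta<1/2$ and every $D$. Choose $\epsilon$ with $\eta<1-\epsilon^2<1/2$. By (c), there are codes of arbitrarily large dimension $d$ with overlap $F\ge1-\epsilon^2$.

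A constant channel has overlap at most $1/d$, so $\mathcal M$ has two distinct output states. By repetition, it therefore simulates any finite noiseless classical channel.

Alice can thus teleport through the generated state, which gives a channel of entanglement fidelity $F$. She twirls this channel by applying a random unitary and sending its label, so that Bob can undo it. By Carathéodory's theorem, a finitely supported distribution reproduces the Haar average. This shows that $\mathcal M$ simulates the depolarizing channel
$$\rho\longmapsto\lambda\rho+(1-\lambda)\frac1d,\qquad\lambda=\frac{d^2F-1}{d^2-1},$$
and $\lambda\ge\eta$ when $d$ is large.

Alice now encodes in a fixed $D$-dimensional subspace. Bob tests whether the output lies in that subspace, and declares an erasure if it does not. The resulting channel is within $D/d$ of $\mathcal E_{\lambda,D}$. Further erasure by Bob reduces $\lambda$ to $\eta$. Letting $d\to\infty$ proves (a).

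Finally, we check (c) for $\mathcal E_{1/2,2}$. Encode a fixed number $m$ of qubits in a uniformly random stabilizer code of length $n$. A fixed non-identity Pauli operator commutes with the stabilizer with probability at most $2^{m-n}$. A given set of $j$ erasures is therefore correctable except with probability at most $4^j2^{m-n}$. This tends to zero uniformly for $j\le n/2-n^{1/4}$, and the probability of having at most that many erasures tends to $1/2$. Hence $F_{2^m}(\mathcal E_{1/2,2})\ge1/2$ for every $m$, which implies (c). ∎

For the erasure channel, statement (b) is due to Castro-Landolt, Ahmed and Smith [6]. What is new for that channel is (a).

The last part of the proof uses only fluctuations around zero coherent information. Such fluctuations are present much more generally.

**Theorem 9.** Let $\mathcal M$ be a finite-dimensional channel that is both degradable and anti-degradable. Then $\mathcal M$ is universal if and only if two of its output states do not commute.

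*Proof.* If all outputs commute, then $\mathcal M$ is entanglement breaking. In that case $F_d(\mathcal M)\le1/d$, and $\mathcal M$ is not universal by Theorem 8.

Otherwise, choose inputs $\rho,\tau$ whose outputs do not commute. By continuity, we may take $\rho$ to have full rank. Let $U:A'\hookrightarrow BE$ be a Stinespring isometry, and let $|\sigma\rangle^{RBE}$ be its output on a purification of $\rho$.

Since $B$ and $E$ can be degraded to each other, data processing gives $I(R\rangle B)=I(R\rangle E)$ for every purified input. Purity gives $I(R\rangle B)=-I(R\rangle E)$. So the coherent information vanishes for every input, and $\rho$ is a maximizer. By the Schmidt decomposition, the variance in Lemma 3 is
$$V=\big\|(\log\sigma^E-\log\sigma^B)|\sigma\rangle\big\|^2 .$$

Suppose that $V=0$. The operators $\sigma^B\otimes1$ and $1\otimes\sigma^E$ commute, so $|\sigma\rangle$ is supported where their eigenvalues agree. Thus $\sigma^B|\sigma\rangle=\sigma^E|\sigma\rangle$. Since $\rho$ has full rank, this gives $\sigma^BU=\sigma^EU$. Consequently,
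$$\sigma^B\mathcal M(\tau)=\operatorname{Tr}_E(\sigma^EU\tau U^\dagger)=\operatorname{Tr}_E(U\tau U^\dagger\sigma^E)=\mathcal M(\tau)\sigma^B .$$
As $\sigma^B=\mathcal M(\rho)$, this contradicts the choice of $\rho$ and $\tau$.

Hence $V>0$. Lemma 3 now gives $N(n,\epsilon)\to\infty$ for every $\epsilon\in(1/\sqrt2,1)$, and Theorem 8 applies. ∎

In particular, the amplitude damping channel with damping probability $1/2$ is universal. So is every symmetric channel $\mathcal S_d$ with $d\ge2$.

## VII. Capacities with Symmetric Side Channels

We now show that erasure channels can replace every other anti-degradable helper.

**Theorem 10.** Let $\mathcal N$ be any finite-dimensional channel, and let $\mathcal X$ be the quantum or the private capacity. Let $\mathcal M$ be a universal anti-degradable channel, for example $\mathcal E_{1/2,2}$. Then
$$\mathcal X_{ss}(\mathcal N)=\sup_{\mathcal A}\mathcal X(\mathcal N\otimes\mathcal A)=\sup_m\mathcal X(\mathcal N\otimes\mathcal M^{\otimes m})=\sup_D\mathcal X(\mathcal N\otimes\mathcal E_{1/2,D}),$$
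where $\mathcal A$ ranges over all finite-dimensional anti-degradable channels.

*Proof.* Every helper in the statement is anti-degradable, so the supremum over $\mathcal A$ bounds the other three quantities from above. Moreover, restricting $\mathcal S_{D+1}$ to the span of the vectors $|i,\bot\rangle+|\bot,i\rangle$, $i\in[D]$, gives $\mathcal E_{1/2,D}$. So $\mathcal X_{ss}(\mathcal N)$ is at least the last supremum. It remains to fix $\mathcal A$ and show that the last two suprema are at least $\mathcal X(\mathcal N\otimes\mathcal A)$.

Let $d_0$ be the output dimension of $\mathcal N\otimes\mathcal A$, and let $0<\gamma\le1/4$. By universality, some $\mathcal M^{\otimes m}$ can be processed into a channel within $\gamma$ of $\mathcal A$. Monotonicity and Lemma 4 give
$$\mathcal X(\mathcal N\otimes\mathcal M^{\otimes m})\ge\mathcal X(\mathcal N\otimes\mathcal A)-C_0\big(\gamma\log d_0+h_2(\gamma)\big).$$

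For the last supremum, take $n$ from $(\ast)$. Since $n$ depends only on $\gamma$, we may apply $(\ast)$ to the anti-degradable channel $\mathcal A^{\otimes n}$. Bob can lower the transmission probability from $1/2$ to $\eta$ himself. Thus, for some $D$, the channel $\mathcal E_{1/2,D}^{\otimes n}$ can be processed into one within $\gamma$ of $\mathcal A^{\otimes n}$. Lemma 4 gives
$$n\,\mathcal X(\mathcal N\otimes\mathcal E_{1/2,D})\ge n\,\mathcal X(\mathcal N\otimes\mathcal A)-C_0\big(\gamma n\log d_0+h_2(\gamma)\big).$$
Divide this inequality by $n$. Taking the suprema over $m$ and $D$ and then letting $\gamma\to0$ completes the proof. ∎

## VIII. Discussion

The finite-dimensional channels that the 50% erasure channel can simulate are exactly the anti-degradable ones. The pretty strong converse also tests for this property: an anti-degradable channel approaches the bound of [2] in every dimension precisely when it can simulate the whole class. In particular, unlimited erasure assistance and unlimited symmetric assistance are the same resource, up to an arbitrarily small error.

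Our construction is far from efficient. Lemma 6 uses very large shares, and we have not bounded the number of qubit erasure channels needed for a given target and accuracy. Theorem 10 therefore does not give an algorithm for computing the assisted capacities. Finding the true cost of the simulation is a natural next problem.

Two other questions remain. We do not know whether attaining the cloning bound in a single dimension $d\geq2$ forces universality. We have also not determined which channels can be simulated at a fixed erasure probability greater than $1/2$. For erasure probability $\frac12+\delta$, Theorem 7 shows that every anti-degradable channel can still be approximated with error $O(\sqrt\delta)$, provided the shares are sufficiently large.
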